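# Nonconvex Zeroth-Order Stochastic Methods with Reused Samples: A Cube-Root Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced zeroth-order methods find an $\epsilon$-stationary point of a nonconvex expected loss on $\mathbb R^d$ with $O(d\epsilon^{-3})$ function queries, but they consume $\epsilon^{-3}$ independent samples. We show that far fewer samples suffice if they can be stored and queried again. We assume smooth sample losses and bounded gradient variance, with no bound on gradients or their higher moments. Convex penalties and linear constraints are allowed, and convex subproblems are assumed to be solved exactly. For $d\le\epsilon^{-3}$, our method uses $\tilde O(d^{1/3}\epsilon^{-2})+\epsilon^{-2-o(1)}$ samples and $\tilde O(d\epsilon^{-3})$ expected function queries.

The method rests on a gradient tracker, an estimator that stays accurate along every adaptively chosen path with small steps. For $\log(1/\epsilon)\lesssim d\lesssim\epsilon^{-3}$, we prove that every tracker needs $\Omega(d^{1/3}\epsilon^{-2})$ samples and $\Omega(d\epsilon^{-3})$ queries. One tracker therefore nearly minimizes both resources at once. Under mean-squared smoothness alone, trackers need $\Omega(\min\{d\epsilon^{-2},\epsilon^{-3}\})$ samples. The lower bounds concern trackers, not arbitrary optimization algorithms.

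## 1 Introduction

Zeroth-order stochastic optimization spends two resources. A *sample* is an independent draw from the data distribution. A *function query* evaluates the loss of one sample at one point. In a universal attack on a black-box network, a sample is a labeled image and a query is a forward pass. Images can be queried repeatedly, but new images may be hard to obtain.

Huang, Gao, Pei and Huang [1] studied the problem

$$
\min_{x\in\mathbb R^d,\ y_1,\dots,y_m}\ f(x)+\sum_{j=1}^m\psi_j(y_j)
\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c, \tag{1}
$$

where $f$ is smooth and nonconvex and the $\psi_j$ are convex. They measure stationarity by a squared norm, so their $\epsilon$ is our $\epsilon^2$. For an average of $n$ losses they obtain $O(nd+d\sqrt n\,\epsilon^{-2})$ queries. For the expected loss $f(x)=\mathbb E f(x;\xi)$ they obtain $O(d\epsilon^{-3})$ queries, using $\epsilon^{-3}$ fresh samples.

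The two query bounds agree at $n=\epsilon^{-2}$, the number of samples needed to estimate a single gradient. It is therefore natural to hope that the online guarantee can be obtained from a small reused pool. Indeed, the online experiment in [1] runs on a fixed pool. The obstacle is that the iterates depend on the pool, so its gradients become biased. We ask how small the pool can be without raising the query complexity.

**Table 1.** Resources for the expected loss, with smoothness, variance and initial gap fixed.

| Method | Restriction | Samples | Function queries |
|---|---|---|---|
| ZO-SGD [2] | unconstrained | $O(d\epsilon^{-4})$ | $O(d\epsilon^{-4})$ |
| ZOO-ADMM+ (CooGE) [1] | rank condition on $A$ | $O(\epsilon^{-3})$ | $O(d\epsilon^{-3})$ |
| Finite-sum method [1] with uniform convergence [12] | also light tails, bounded domain | $\tilde O(d\epsilon^{-2})$ | $\tilde O(d^2\epsilon^{-2}+d^{3/2}\epsilon^{-3})$ |
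| **Theorem 2** | $d\le\epsilon^{-3}$, exact convex subproblems | $\tilde O(d^{1/3}\epsilon^{-2})+\epsilon^{-2-o(1)}$ | $\tilde O(d\epsilon^{-3})$ |
| **Theorem 3** | trackers, $\log(1/\epsilon)\lesssim d\lesssim\epsilon^{-3}$ | $\Omega(d^{1/3}\epsilon^{-2})$ | $\Omega(d\epsilon^{-3})$ |

Our **main contributions**, in the ranges given in Table 1, are the following.

1. We construct a zeroth-order gradient tracker that reuses samples. It needs only the smoothness and variance assumptions of [1].
2. We use it to solve (1) with $\tilde O(d^{1/3}\epsilon^{-2})+\epsilon^{-2-o(1)}$ samples. The query complexity is that of [1], up to logarithms.
3. We prove that no tracker can improve the exponents of either resource. The sample lower bound holds even with unlimited queries.
4. We show that smoothness of the individual losses is essential for the cube root in tracking.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $[N]=\{1,\dots,N\}$, and $\mathrm{clip}_G$ is the projection onto $[-G,G]$. For a function $g$ of the sample, $\mathsf Pg=\mathbb E_\xi\, g(\xi)$. The letters $C,C_1$ denote sufficiently large absolute constants, and $c_0,c_1$ sufficiently small ones. The value of $C$ may change between occurrences. $\tilde O$ hides logarithmic factors.

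## 2 Related Work

### 2.1 Zeroth-Order and Variance-Reduced Methods

The recursive estimator of SARAH and SPIDER [3, 4] was adapted to function values in [4, 5] and combined with ADMM in [1]. Our dyadic arrangement of gradient differences follows nested and tree-based variance reduction [6, 21].

The lower bounds in [7, 8, 9] count oracle calls. Some allow reuse, but they do not bound the number of distinct samples. The distinction between the two resources is emphasized in [11]. A recent method that reuses each minibatch within a proximal subproblem still takes order $\epsilon^{-3}$ samples [10].

### 2.2 Adaptive Reuse of Samples

Adaptive data analysis answers $M$ adaptively chosen bounded statistics to accuracy $\tau$ with $\tilde O(\sqrt M/\tau^2)$ samples [13, 14]. It was applied to nonconvex gradients in [20]. Inserting that bound into our estimator would cost at least $\sqrt d\,\epsilon^{-5/2}$ samples.

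Our routine for answering statistics combines several known ideas:

- checking answers against a holdout [13];
- correcting weights after a detected error [16];
- variance-sensitive leave-one-out analysis [15];
- moment bounds for subsampled Gaussian noise [17];
- a variational representation of divergences [18].

The reduction from vectors to scalars by a random rotation appears in [19]. Our sample lower bound adapts interactive fingerprinting [22], with a Gaussian form of the correlation identity in [23], to a fixed population of smooth functions on $\mathbb R^d$. We prove the versions of these tools that we need.

## 3 Zeroth-Order Methods with Reused Samples

### 3.1 Preliminary

An algorithm may draw independent copies of $\xi$, store them, and request $f(x;\xi)$ for any stored sample and any $x$. For a unit vector $e$, let

$$
\hat\partial_ef(x;\xi)=\frac{f(x+\mu e;\xi)-f(x-\mu e;\xi)}{2\mu}.
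$$

If $f(\cdot;\xi)$ is $L$-smooth, this is within $L\mu/2$ of the directional derivative.

A *path rule* chooses $x_0,\dots,x_{K-1}$ with $\|x_k-x_{k-1}\|\le\delta/L$. After each $x_k$ it receives a vector $v_k$. Its choices may depend on earlier vectors and on its own randomness, but it has no other access to the samples.

**Definition 1.** A *$(K,\delta)$-tracker* produces $v_k$ after seeing $x_k$, without knowing the path rule, and guarantees

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|v_k-\nabla f(x_k)\|^2\le\delta^2
$$

for every path rule and every loss satisfying Assumptions 1 and 2 below.

With suitable batch sizes, the online estimators of [1] are trackers. With $\sigma^2$ the gradient variance, we write

$$
b=\frac{\sigma^2}{\delta^2},\qquad q_*=\Big(\frac{Kb^2}{d}\Big)^{1/3},\qquad
n_*=(dK^2b)^{1/3}=\frac{Kb}{q_*}=\sqrt{dKq_*}.
$$

### 3.2 Audited Reweighting

A *statistic* is a function $\phi$ of the sample with $|\phi|\le G$ and $\mathsf P\phi^2\le V$. We need to estimate $\mathsf P\phi$ for $M$ adaptively chosen statistics. Algorithm 1 answers from a weighted pool. It occasionally obtains a more accurate answer from an independent pool and uses the discrepancy to correct its weights.

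> **Algorithm 1: One layer of audited reweighting**
>
> **Input:** pool size $n$, batch size $s\le n$, noise level $\nu$, block length $R$.
>
> 1. Draw $\xi_1,\dots,\xi_n$ and set $\Psi\equiv0$. Throughout, $w=1+\mathrm{clip}_1(\Psi)$.
> 2. Given $\phi_t$, put each $i\in[n]$ into $I_t$ independently with probability $s/n$. Return $a_t=\mathrm{clip}_{2G}(\tilde a_t)$, where
> $$\tilde a_t=\frac1s\sum_{i\in I_t}w(\xi_i)\phi_t(\xi_i)+\mathcal N(0,\nu^2).$$
> 3. After each block of $R$ statistics, choose $t$ uniformly from the block. Submit $\phi_t$ to the next layer, receive its answer $a'$, and set $\Psi\leftarrow\Psi-(a_t-a')\phi_t/(4V)$.

Only the values $\Psi(\xi_i)$ are stored, so an update costs $n$ evaluations of a statistic. For target accuracy $\tau$, put

$$
r=\Big\lceil C\ln\frac{2MG}{\tau}\Big\rceil,\quad
s_0=\Big\lceil C\Big(\frac V{\tau^2}+\frac{rG}\tau\Big)\Big\rceil,\quad
R=\Big\lceil\max\Big\{50,\ e^{3\sqrt{\ln M}},\ \frac{Cr\sqrt MG}{\tau s_0}\Big\}\Big\rceil. \tag{2}
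$$

Let $\ell\ge1$ be minimal with $R^\ell\ge M$. The *cascade* has layers $j=0,\dots,\ell-1$, with independent pools of size $Rs_0$, batch sizes $s_j=25^js_0$, and noise levels $\nu_j=5^{-j-1}\tau$. Statistics enter at layer 0. The last layer skips step 3.

### 3.3 The Gradient Tracker

Let $q=2^J\in(q_*/2,q_*]$. Let $\iota$ be the smallest odd integer above $C\ln(2dKb)$, and put $\tau=\delta/(C\iota)$ and $\mu=\tau/(L\sqrt d)$. For each *scale* $0\le j<J$, create a separate cascade with accuracy $\tau$ and

$$
M_j=d\lceil K/2^j\rceil,\qquad G_j=C\sqrt\iota\,2^j\delta,\qquad V_j=G_j^2\min\{1,b/4^j\}.
$$

> **Algorithm 2: Gradient tracker with reused samples**
>
> On receiving $x_k$:
>
> 1. If $q$ divides $k$, let $v_k$ be the average coordinate-wise difference estimate of the gradient over $\lceil16b\rceil$ fresh samples.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $k$, and put $k'=k-2^j$. Draw a uniformly random orthonormal basis $e_1,\dots,e_d$ and $\iota$ fresh samples. For each $i\in[d]$, define
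> $$\chi_i(\xi)=\mathrm{clip}_{G_j/2}\Big(\sqrt d\,\big[\hat\partial_{e_i}f(x_k;\xi)-\hat\partial_{e_i}f(x_{k'};\xi)\big]\Big).$$
> Let $\bar\chi_i$ be its median on the fresh samples. Submit $\chi_i-\bar\chi_i$ to the cascade of scale $j$ and receive $a_i$. Set
> $$v_k=v_{k'}+\frac1{\sqrt d}\sum_{i=1}^d(\bar\chi_i+a_i)e_i.$$

### 3.4 The Optimization Algorithm

Write $z=(x,y_1,\dots,y_m)$, $\mathrm{res}(z)=Ax+\sum_jB_jy_j-c$, and

$$
\Gamma(z)=\sum_j\psi_j(y_j)+\frac\rho2\|\mathrm{res}(z)\|^2.
$$

> **Algorithm 3: Proximal method for (1)**
>
> **Input:** $z_0$, $\delta=\epsilon/17$, $K=\lceil L\Delta/\delta^2\rceil$, $\rho=4K/L$.
>
> 1. For $k=0,\dots,K-1$, obtain $v_k$ from Algorithm 2 and compute
> $$z_{k+1}=\arg\min_{\|z-z_k\|\le\delta/L}\ \langle v_k,x\rangle+\Gamma(z)+L\|z-z_k\|^2.$$
> Take $\kappa_k\ge2L$ with $0\in(v_k,0)+\partial\Gamma(z_{k+1})+\kappa_k(z_{k+1}-z_k)$, where $\kappa_k=2L$ if the ball constraint is inactive. Record $g_k=\kappa_k\|z_{k+1}-z_k\|$.
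> 2. Choose $\hat k$ uniformly among the $\lceil K/2\rceil$ indices with the smallest $g_k$. Return $z_{\hat k+1}$ and $\lambda=-\rho\,\mathrm{res}(z_{\hat k+1})$.

The subproblem is strongly convex and uses no samples or function queries. We assume that it is solved exactly. This takes more computation than one ADMM sweep in [1], but it needs no rank condition on $A$.

## 4 Theoretical Analysis

All proofs are in the appendix. We use the stationarity measure of [1].

**Definition 2.** Let $\mathcal L(z,\lambda)=f(x)+\sum_j\psi_j(y_j)-\langle\lambda,\mathrm{res}(z)\rangle$. A random pair $(z,\lambda)$ is *$\epsilon$-stationary* if $\mathbb E\,\mathrm{dist}(0,\partial\mathcal L(z,\lambda))^2\le\epsilon^2$, with the subdifferential taken in $x$, $y$ and $\lambda$.

**Assumption 1.** Every $f(\cdot;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2.** For every $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

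**Assumption 3.** The $\psi_j$ are proper, closed and convex. The point $z_0$ is feasible, and
$$f(x_0)-\inf f+\sum_j\big(\psi_j(y_j^0)-\inf\psi_j\big)\le\Delta.$$

We start with the guarantee for the cascade. Its variance term $V/\tau^2$ is not multiplied by $\sqrt M$.

**Lemma 1.** Let $0<\tau^2\le V\le G^2$. Suppose at most $M$ statistics are submitted, each chosen from earlier answers and independent randomness. Then
$$\sum_t\mathbb E(a_t-\mathsf P\phi_t)^2\le2M\tau^2.$$
The cascade uses

$$
\tilde O\Big(\frac{\sqrt M\,G}{\tau}+\Big(\frac V{\tau^2}+\frac G\tau\Big)e^{3\sqrt{\ln M}}\Big)
$$

samples and $\tilde O(M(V/\tau^2+G/\tau))$ expected evaluations of statistics.

### 4.1 Analysis of the Gradient Tracker

**Theorem 1.** Suppose $\sqrt b\le q_*\le\min\{b,K\}$. Then Algorithm 2 is a $(K,\delta)$-tracker. It uses

$$
\tilde O\big((dK^2b)^{1/3}+b\,e^{3\sqrt{\ln(dK)}}\big)
$$

samples and $\tilde O(dK\sqrt b)$ expected function queries.

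**Remark 1.** The cube root balances two costs. Restarting from fresh data every $q$ steps takes $Kb/q$ samples. Between restarts, Assumption 1 bounds every gradient difference by $q\delta$, however heavy the gradient tails are. Estimating these differences takes pools of size about $\sqrt{dKq}$. The costs agree at $q=q_*$.

### 4.2 Convergence Analysis of the Optimization Algorithm

**Theorem 2.** Let Assumptions 1–3 hold, and suppose the parameters of Algorithm 3 satisfy $\sqrt b\le q_*\le\min\{b,K\}$. With exact subproblem solutions, Algorithm 3 returns an $\epsilon$-stationary point of (1) using the resources in Theorem 1.

In particular, fix $L,\Delta,\sigma$. For every $d\le\epsilon^{-3}$, an $\epsilon$-stationary point can be found with

$$
\tilde O\big(d^{1/3}\epsilon^{-2}\big)+\epsilon^{-2}e^{O(\sqrt{\ln(1/\epsilon)})}\ \text{ samples}
\quad\text{and}\quad
\tilde O(d\epsilon^{-3})\ \text{ expected queries.}
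$$

**Remark 2.** The leading sample term is $d^{1/3}(L\Delta\sigma)^{2/3}\epsilon^{-2}$. For fixed $L,\Delta,\sigma$, it dominates once $\ln d\ge C\sqrt{\ln(1/\epsilon)}$. At $d=\epsilon^{-1}$, fresh sampling and uniform convergence both give $\epsilon^{-3}$ samples, while Theorem 2 gives $\epsilon^{-7/3}$.

### 4.3 Lower Bounds for Gradient Tracking

**Theorem 3.** Suppose $C\sqrt b\le q_*\le\min\{b,K\}/C$ and $d\ge C\ln K$.

- **(a)** Every $(K,\delta)$-tracker needs a budget of $\Omega((dK^2b)^{1/3})$ samples, even if it sees each sample function in full.
- **(b)** Suppose it must also handle losses for which Assumption 1 is weakened to $\mathbb E\|\nabla f(x;\xi)-\nabla f(x';\xi)\|^2\le L^2\|x-x'\|^2$. Then it needs $\Omega(\min\{db,K\sqrt b\})$ samples.
- **(c)** Every $(K,\delta)$-tracker needs $\Omega(dK\sqrt b)$ expected function queries in the worst case, even with unlimited samples and reuse.

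**Remark 3.** For $K\asymp b\asymp\epsilon^{-2}$, the conditions read $\log(1/\epsilon)\lesssim d\lesssim\epsilon^{-3}$. Parts (a) and (c) match Theorem 1 up to logarithms when $\ln d\ge C\sqrt{\ln(1/\epsilon)}$, and up to $\epsilon^{-o(1)}$ otherwise. In this range, tracking has no polynomial trade-off between samples and queries.

**Remark 4.** Theorem 3 does not cover an optimization method that exploits knowledge of its own path rule. We do not prove that Theorem 2 is optimal among all algorithms for (1).

## 5 Conclusions

For smooth sample losses with bounded gradient variance and $d\le\epsilon^{-3}$, about $d^{1/3}\epsilon^{-2}$ samples support the query complexity of [1], given exact convex subproblem solutions. Both exponents are optimal for gradient tracking above logarithmic dimension. Whether a method that does not rely on a tracker can use polynomially fewer samples remains open.

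## Appendix A: Supplementary Materials

### A.1 Analysis of Audited Reweighting

We first study one layer that receives $M$ statistics in blocks of length $R$, where $R$ divides $M$. Assume $\nu^2\le V\le G^2$ and

$$
r\ge C\ln\frac{2G}\nu,\qquad
s\ge C\Big(\frac V{\nu^2}+\frac{rG}\nu\Big),\qquad
n\ge\max\Big\{\sqrt R\,s,\ \frac{Cr\sqrt MG}\nu\Big\}. \tag{3}
$$

Write $\mathsf Sg=\frac1n\sum_ig(\xi_i)$ and $\omega=10(3/4)^{r/2}$. Call a random function *public* if it is determined by the values $\tilde a_t$, the audit positions, and the randomness outside this layer. The statistics, the audit answers and $\Psi$ are public.

Let $H(y)=\max_{|\theta|\le1}(\theta y-\theta^2/2)$. Then $H\ge0$ and $H'=\mathrm{clip}_1$.

**Lemma 2.** Let $g$ be public with $|g|\le U$.

- **(a)** If $g\ge0$, then $\mathbb E\,\mathsf Sg\le2\,\mathbb E\,\mathsf Pg+\omega U$.
- **(b)** $\mathbb E[\mathsf S(g+H(g))-\mathsf Pg]\ge-43MV/(n\nu)^2-\omega(U+1)$.

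*Proof.* Put $p=s/n$. Let $\mathbb E_0$ refer to the experiment in which $\xi_1$ is never included in a batch. In that experiment, public functions are independent of $\xi_1$. Define

$$
h_t(\xi)=\frac{w_t(\xi)\phi_t(\xi)}{s\nu},\qquad
\gamma_t=\frac1\nu\Big(\tilde a_t-\frac1s\sum_{i\in I_t\setminus\{1\}}w_t(\xi_i)\phi_t(\xi_i)\Big),
$$

where $w_t$ is the weight at time $t$. Condition on the past, the pool and $I_t\setminus\{1\}$. Then $\gamma_t$ is standard Gaussian in the reference experiment. In the real experiment its law is $(1-p)\mathcal N(0,1)+p\,\mathcal N(h_t(\xi_1),1)$. The likelihood ratio is therefore $\Lambda_M(\xi_1)$, where

$$
\Lambda_t(\xi)=\prod_{u\le t}\Big[1+p\big(e^{\gamma_uh_u(\xi)-h_u(\xi)^2/2}-1\big)\Big].
$$

By (3), $|h_t|\le\bar h:=2G/(s\nu)\le1/r$, and $Mp^2\bar h^2r^2$ is smaller than any prescribed absolute constant.

Let $Z=e^{\gamma h-h^2/2}$, with $\gamma$ standard Gaussian and $|h|\le1/r$. For $l=\pm r$, Taylor's theorem gives

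$$
\mathbb E(1+p(Z-1))^l\le1+r^2p^2\,\mathbb E\big[(Z-1)^2(1+Z^{l-2})\big]\le1+Cr^2p^2h^2.
$$

The last step uses Cauchy–Schwarz, $\mathbb E(Z-1)^4\le Ch^4$ and $\mathbb EZ^{2l-4}\le C$. Multiplying over time gives $\mathbb E_0\Lambda_t(\xi)^{\pm r}\le2$ for all $t$ and $\xi$.

Let $\xi'$ be a new independent sample. Put $\Lambda=\Lambda_M(\xi_1)$, $\Lambda'=\Lambda_M(\xi')$, and $\mathcal E=\{\Lambda,\Lambda'\in[3/4,4/3]\}$. The Markov and Cauchy–Schwarz inequalities give

$$
\mathbb E_0[(\Lambda+\Lambda')\mathbf 1_{\mathcal E^c}]\le\omega,\qquad
\mathbb E_0[\Lambda_t^2\mathbf 1_{\{\Lambda_t>4/3\}}]\le\omega. \tag{4}
$$

The layer is symmetric in its samples, and $\xi_1,\xi'$ are exchangeable in the reference experiment. Hence every bounded public $g$ satisfies

$$
\mathbb E\,\mathsf Sg=\mathbb E_0[\Lambda g(\xi_1)],\qquad
\mathbb E\,\mathsf Pg=\mathbb E_0[\Lambda g(\xi')]=\mathbb E_0[\Lambda'g(\xi_1)].
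$$

Since $\Lambda\le2\Lambda'$ on $\mathcal E$, part (a) follows from (4).

The left side of (b) equals $\mathbb E_0[(\Lambda-\Lambda')g(\xi_1)+\Lambda H(g(\xi_1))]$. On $\mathcal E$, take $\theta=(\Lambda'-\Lambda)/\Lambda\in[-1,1]$ in the definition of $H$. Together with (4), this bounds the left side below by

$$
-\tfrac23\mathbb E_0(\Lambda-\Lambda')^2-\omega U\ \ge\ -\tfrac83\mathbb E_0(\Lambda-1)^2-\omega U.
$$

Finally, $\Lambda_t(\xi_1)$ is a martingale in the reference experiment, and $\mathbb E_0h_t(\xi_1)^2\le4V/(s\nu)^2$. Using (4) again,

$$
\mathbb E_0(\Lambda-1)^2=\sum_t\mathbb E_0\big[\Lambda_{t-1}^2p^2(e^{h_t^2}-1)\big]
\le2Mp^2\Big(\frac{8V}{(s\nu)^2}+\omega\bar h^2\Big).
$$

This proves (b). ∎

**Lemma 3.** Suppose the audit answers lie in $[-2G,2G]$ and have average mean squared error at most $\nu^2$. Then
$$\frac1M\sum_t\mathbb E(a_t-\mathsf P\phi_t)^2\le25\nu^2.$$

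*Proof.* Put $\beta=1/(4V)$ and $M'=M/R$. For the statistic $\phi$ audited in a block, define

$$
D=a-a',\qquad e'=a'-\mathsf P\phi,\qquad \zeta=a-\mathsf S(w\phi).
$$

Let $\overline X$ denote the expectation of $X$ averaged over the $M'$ audits. Each audit position is uniform and is drawn after its block. Thus $\overline{\zeta^2}$ and $\overline{(a-\mathsf P\phi)^2}$ equal the corresponding averages over all $M$ statistics.

Clipping does not increase $|\zeta|$. So Lemma 2(a) and (3) give

$$
\overline{\zeta^2}\le\nu^2+\frac4s(2V+\omega G^2)\le2\nu^2.
$$

Consider the potential $\Phi=\mathsf S(\Psi+H(\Psi))-\mathsf P\Psi$, which starts at zero. We have $\mathsf S(w\phi)-\mathsf P\phi=D+e'-\zeta$. Since $H'$ is 1-Lipschitz, one update changes $\Phi$ by at most

$$
-\beta D(D+e'-\zeta)+\frac{\beta^2}2D^2\,\mathsf S\phi^2
\le-\frac{3\beta}4D^2+\beta(e'-\zeta)^2+\frac{\beta^2}2D^2\,\mathsf S\phi^2.
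$$

The function $D^2\phi^2$ is public and at most $16G^4$. Lemma 2(a) therefore gives $\mathbb E[D^2\,\mathsf S\phi^2]\le2V\,\mathbb ED^2+16\omega G^4$. Summing over the audits,

$$
\mathbb E\Phi_{\rm final}\le\beta M'\Big(-\tfrac12\overline{D^2}+\overline{(e'-\zeta)^2}+8\beta\omega G^4\Big).
$$

The final $\Psi$ is public and bounded by $4\beta M'G^2$, so Lemma 2(b) bounds $\mathbb E\Phi_{\rm final}$ from below. Combining the two bounds gives

$$
\overline{D^2}\le2(1+\sqrt2)^2\nu^2+\frac{344RV^2}{(n\nu)^2}+\frac{20\,\omega G^4}{\nu^2}\le16\nu^2,
$$

where the last step uses (3). Since $a-\mathsf P\phi=D+e'$, the lemma follows. ∎

*Proof of Lemma 1.* For the analysis, append zero statistics until their number is the smallest multiple of $R^{\ell-1}$ that is at least $M$. This number is at most $\min\{2M,R^\ell\}$. All blocks below the last layer are now complete. The last layer has one block of length at most $R$.

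We check (3) for layer $j$. Since $R^{\ell-1}\le M$ and $\ln R\ge3\sqrt{\ln M}$, we have $\ell-1\le(\ln R)/9$. Hence $25^j\le\sqrt R$, which gives $Rs_0\ge\sqrt R\,s_j$. The layer receives at most $2M/R^j$ statistics, and $R\ge25$, so the other condition on $n$ follows from (2). The conditions on $s_j$ and $r$ also follow from (2), using $5^\ell\le5M$.

For the last layer, apply Lemma 3 with the hypothetical exact audit $a'=\mathsf P\phi$. That audit comes after all the layer's answers and does not affect them. Since $5\nu_j=\nu_{j-1}$, downward induction gives average mean squared error at most $25\nu_0^2=\tau^2$ at layer 0.

The cascade uses $\ell Rs_0$ samples. Layer $j$ makes at most $(M/R^j)s_j$ expected evaluations for answers and at most $(M/R^j)s_0$ for updates. These sum to $O(Ms_0)$ because $R\ge50$. ∎

### A.2 Analysis of the Gradient Tracker

*Proof of Theorem 1.* Consider an index $k$ of scale $j$, and condition on the history before its basis is drawn. Put $Y(\xi)=\nabla f(x_k;\xi)-\nabla f(x_{k'};\xi)$, with covariance $\Sigma$. Assumptions 1 and 2 give

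$$
\|Y\|\le2^j\delta,\qquad \operatorname{tr}\Sigma\le W:=4\delta^2\min\{4^j,b\}.
$$

Before clipping, $\chi_i$ is within $\tau$ of $\sqrt d\langle e_i,Y\rangle$. For a fixed unit vector $y$, we use the spherical tail bound

$$
\Pr(\sqrt d\,|\langle e_i,y\rangle|>u)\le2e^{-u^2/2}. \tag{5}
$$

*Bias.* Integrating (5) beyond the clipping threshold gives

$$
\mathbb E\big(\mathsf P\chi_i-\sqrt d\langle e_i,\mathsf PY\rangle\big)^2\le2\tau^2+C4^j\delta^2e^{-\iota}\le3\tau^2. \tag{6}
$$

*Admissibility.* By (5), $\mathbb E\exp(d\langle e_i,y\rangle^2/4)\le3$. Diagonalizing $\Sigma$ and applying Jensen's inequality gives $\mathbb E\exp(d\,e_i^\top\Sigma e_i/(4W))\le3$. Clipping does not increase variance. So, except with probability $3e^{-\iota}$,

$$
\operatorname{Var}_\xi(\chi_i)\le8\iota W+2\tau^2\le V_j/5.
$$

By the Chebyshev and Hoeffding inequalities, the median $\bar\chi_i$ is within two standard deviations of $\mathsf P\chi_i$, except with probability $e^{-\iota/8}$. When both events hold, $\mathsf P(\chi_i-\bar\chi_i)^2\le V_j$. The bound $|\chi_i-\bar\chi_i|\le G_j$ always holds.

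Consider a modified run that replaces each submission violating the variance bound by zero. Lemma 1 applies to every cascade in this run, since the path rule and the other scales see its pools only through its answers. The two runs agree except with probability $4dKe^{-\iota/8}$. In either run, $\|v_k-v_{k'}-\mathsf PY\|\le4G_j$. The exceptional event therefore adds at most $\tau^2$ to each mean squared error.

*Accuracy.* Parseval's identity, (6) and Lemma 1 now give

$$
\sum_{k\text{ of scale }j}\mathbb E\big\|v_k-v_{k'}-\nabla f(x_k)+\nabla f(x_{k'})\big\|^2\le C\tau^2K/2^j.
$$

The error of $v_k$ is the sum of one restart error and at most one increment error from each scale. An increment of scale $j$ is used by at most $2^j$ indices. A restart has root mean squared error at most $\delta/4+\tau$. By Minkowski's inequality,

$$
\Big(\frac1K\sum_k\mathbb E\|v_k-\nabla f(x_k)\|^2\Big)^{1/2}\le\frac\delta4+\tau+CJ\tau\le\delta.
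$$

*Resources.* Since $2^j\le q\le b$, we have $V_j/\tau^2+G_j/\tau=\tilde O(\min\{4^j,b\})$. Scale $j$ thus uses
$$\tilde O\big(\sqrt{dK2^j}+b\,e^{3\sqrt{\ln(dK)}}\big)$$
samples, and $\sqrt{dK2^j}\le n_*$. One evaluation of a statistic costs four function queries. So the expected query count at scale $j$ is
$$\tilde O(dK\min\{2^j,b/2^j\})\le\tilde O(dK\sqrt b).$$

Restarts use $O(Kb/q)=O(n_*)$ samples, because $q\le K$. They use $O(dKb/q)=O(dK\sqrt b)$ queries, because $q_*\ge\sqrt b$. The medians use at most $K\iota\le n_*\iota$ samples and $4dK\iota$ queries. ∎

### A.3 Convergence Analysis of the Optimization Algorithm

*Proof of Theorem 2.* The center $z_k$ of the ball lies in $\operatorname{dom}\Gamma$, so the multiplier $\kappa_k$ exists. Put

$$
u_k=z_{k+1}-z_k,\qquad E_k=\|v_k-\nabla f(x_k)\|,\qquad F(z)=f(x)+\Gamma(z).
$$

Algorithm 3 is a path rule, so $\frac1K\sum_k\mathbb EE_k^2\le\delta^2$. Convexity of $\Gamma$, smoothness of $f$ and $\kappa_k\ge2L$ give

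$$
F(z_{k+1})\le F(z_k)+\frac\delta LE_k-\frac34g_k\|u_k\|. \tag{7}
$$

If $\|u_k\|<\delta/L$, then $g_k\le2\delta$. Hence $g_k\|u_k\|\ge(\delta/L)(g_k-2\delta)$ in all cases. Let $\bar g$ and $\bar E$ be the averages over $k$. Summing (7) and using $L\Delta\le K\delta^2$ gives

$$
\bar g\le2\delta+\tfrac43(\delta+\bar E),\qquad\text{so}\qquad(\mathbb E\bar g^2)^{1/2}\le\tfrac{14}3\delta.
$$

With $\lambda=-\rho\,\mathrm{res}(z_{k+1})$, the vector $(\nabla f(x_{k+1})-v_k,0)-\kappa_ku_k$ belongs to $\partial_z\mathcal L(z_{k+1},\lambda)$. Its norm is at most $E_k+\frac32g_k$. The output rule ensures $g_{\hat k}\le2\bar g$ and $\mathbb EE_{\hat k}^2\le2\delta^2$. This part of the residual therefore has root mean square at most $(\sqrt2+14)\delta$.

By (7), every iterate satisfies $\frac\rho2\|\mathrm{res}(z_k)\|^2\le\Delta+K\delta\bar E/L$. With $\rho=4K/L$, this gives $\mathbb E\|\mathrm{res}(z_{\hat k+1})\|^2\le\delta^2$. The total root mean squared residual is at most $17\delta=\epsilon$.

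For the last statement, enlarge the bounds $\sigma$ and $\Delta$ by fixed factors so that $b=K\ge\epsilon^{-2}$. Then $q_*=K/d^{1/3}$, and the condition of Theorem 1 becomes $1\le d\le K^{3/2}$. ∎

### A.4 Lower Bounds for Gradient Tracking

Fix a smooth radial function $\varphi$ that equals 1 near the origin and is supported in the open unit ball. For $\|g\|\le5$, the bump

$$
x\mapsto\varphi\big((x-x^\circ)/\varrho\big)\,\langle g,x-x^\circ\rangle
$$

has gradient norm at most $C_1$ and Hessian norm at most $C_1/\varrho$. Its gradient at $x^\circ$ is $g$.

Our paths have $T$ rounds. In each round the path travels to a bump center during $h=\lfloor K/(2T)\rfloor$ indices and stays there for $h$ indices. Let $x^{(t)}$ be that center, and let $\bar v_t$ be the average answer during the stay. On every admissible instance, Definition 1 and convexity imply

$$
\frac1T\sum_{t=1}^T\mathbb E\|\bar v_t-\nabla f(x^{(t)})\|^2\le4\delta^2. \tag{8}
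$$

*Proof of Theorem 3(a) and (b).*

**Step 1: parameters.** Let $N=\lfloor c_0d\rfloor$. Take $T=\lfloor c_1K/q_*\rfloor$ for (a), and $T=\lfloor c_1\min\{d,K/\sqrt b\}\rfloor$ for (b). Define

$$
\alpha^2=\frac{T}{10^6N},\qquad p=\frac{(80C_1)^2}{\alpha^2b},\qquad G=\frac{\alpha b\delta}{80C_1^2}.
$$

Then $pG\alpha=80\delta$ and $C_1^2pG^2=\sigma^2$. Take $\varrho=C_1G/L$ for (a), and $\varrho=\sigma/L$ for (b). We need

$$
\alpha\le1,\qquad p\le1,\qquad \alpha\sqrt N\ge120,\qquad h\ge8\varrho L/\delta. \tag{9}
$$

In (a), $\alpha\asymp\sqrt{c_1}\,q_*/b$, $\varrho L/\delta\asymp\sqrt{c_1}\,q_*$, and $h\ge q_*/(4c_1)$. In (b), $\alpha^2b\asymp c_1\min\{b,(q_*/\sqrt b)^3\}$ and $h\ge\sqrt b/(4c_1)$. So (9) holds if we first choose $c_1$ small and then choose the constant $C$ in the theorem large.

We will show that a budget $n\le10^{-4}N/p$ is impossible. Since $N/p\asymp Tb$, this proves both claims.

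**Step 2: a random population.** A *cell* is a pair $o=(t,U)$ with $t\in[T]$ and $U\subseteq[N]$. There are at most $10^6N2^N\le e^{c_0d}$ cells. A ball of radius $4\varrho$ contains $2^d$ points at mutual distance at least $2\varrho$. Assign a distinct such point $x_o$ to each cell.

Independently for all cells and all $i\in[N]$, draw

$$
\theta_o\sim\mathcal N(0,\alpha^2I/d),\qquad \zeta_{o,i}\sim\mathcal N(0,I/d),\qquad g_{o,i}=\theta_o+\zeta_{o,i}.
$$

With probability $1-p$, a sample is the zero function. Otherwise it has a uniformly random *type* $i\in[N]$ and equals

$$
f_i(x)=G\sum_{o=(t,U):\,i\in U}\varphi\big((x-x_o)/\varrho\big)\langle g_{o,i},x-x_o\rangle.
$$

Let $Z_o$ be the matrix with columns $\zeta_{o,i}$. Let $\mathcal G$ be the event that $\alpha/2\le\|\theta_o\|\le2\alpha$ and $\|Z_o\|\le3$ for every cell. We use Gaussian concentration, including $\Pr(\|Z_o\|>2+u)\le e^{-du^2/2}$. For small $c_0$, a union bound gives

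$$
\Pr(\mathcal G^c)\le10^{-4},\qquad \mathbb E\max_o\|Z_o\|\le4,\qquad \mathbb E\max_o\|\theta_o\|^2\le4\alpha^2. \tag{10}
$$

The bumps have disjoint supports. On $\mathcal G$, the gradient variance is therefore at most $pC_1^2G^2=\sigma^2$. In (a), every sample is $L$-smooth. In (b), the mean-squared smoothness constant is at most $\sqrt p\,C_1G/\varrho=L$. Also, on $\mathcal G$,

$$
\Big\|\nabla f(x_o)-pG\frac{|U|}N\theta_o\Big\|\le\frac{3pG}{\sqrt N}. \tag{11}
$$

On inadmissible instances, extend the tracker's behavior arbitrarily.

**Step 3: the path rule.** Start at the center of the ball, with $U_1=[N]$ and all scores $S_i=0$. In round $t$, visit the cell $o_t=(t,U_t)$. This is possible by (9). Let $u_t=\bar v_t/\|\bar v_t\|$, or a fixed unit vector if $\bar v_t=0$. For each $i\in U_t$, add $\langle u_t,\zeta_{o_t,i}\rangle$ to $S_i$. Then set

$$
U_{t+1}=\{i\in U_t:S_i\le\vartheta\},\qquad \vartheta=100\sqrt{T/d}.
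$$

For each realization of the Gaussian vectors, this is a deterministic path rule.

**Step 4: the answers have small correlation with the means.** Let $\mathcal I$ be the set of types among the $n$ samples. Let $\mathcal H_t$ be generated by the sample types, the full sample functions, the tracker's randomness, and all Gaussian vectors of cells with time index below $t$. Both $U_t$ and $u_t$ are $\mathcal H_t$-measurable.

Put $\mathcal I_t=\mathcal I\cap U_t$. The Gaussian posterior formula gives

$$
\mathbb E[\theta_{o_t}\mid\mathcal H_t]=\frac{\sum_{i\in\mathcal I_t}g_{o_t,i}}{|\mathcal I_t|+\alpha^{-2}},
\qquad\text{so}\qquad
\mathbb E\Big[\sum_{i\in\mathcal I_t}\zeta_{o_t,i}\,\Big|\,\mathcal H_t\Big]=\alpha^{-2}\,\mathbb E[\theta_{o_t}\mid\mathcal H_t].
$$

The final scores therefore satisfy
$$\mathbb E\sum_t\langle u_t,\theta_{o_t}\rangle=\alpha^2\,\mathbb E\sum_{i\in\mathcal I}S_i.$$

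A score can exceed $\vartheta$ only through its last increment. Let $\mathcal W_t=\mathcal I_t\setminus U_{t+1}$. These sets are disjoint, so

$$
\sum_{i\in\mathcal I}S_i\le N\vartheta+\sum_t\sqrt{|\mathcal W_t|}\,\|Z_{o_t}\|\le\sqrt{NT}\,\big(100+\max_o\|Z_o\|\big).
$$

By (10) and $T=10^6N\alpha^2$,

$$
\frac1T\,\mathbb E\sum_t\langle u_t,\theta_{o_t}\rangle\le0.104\,\alpha. \tag{12}
$$

**Step 5: accuracy forces a larger correlation.** For $i\notin\mathcal I$, the score is a martingale with variance at most $T/d$. By Kolmogorov's inequality, that type is removed with probability at most $10^{-4}$. Also, $\mathbb E|\mathcal I|\le np\le10^{-4}N$. By Markov's inequality and (10), the event
$$\mathcal E=\mathcal G\cap\{|U_T|\ge N/2\}$$
has probability at least $1-10^{-3}$.

For every vector $y$, we have $\langle u_t,y\rangle\ge\|y\|-2\|\bar v_t-y\|$. Apply this with $y=pG|U_t|\theta_{o_t}/N$. By (11), on $\mathcal E$,

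$$
\langle u_t,\theta_{o_t}\rangle\ge\frac\alpha2-\frac4{pG}\|\bar v_t-\nabla f(x_{o_t})\|-\frac{12}{\sqrt N}.
$$

Off $\mathcal E$, use the lower bound $-\max_o\|\theta_o\|$. Now (8), (9), (10) and $pG\alpha=80\delta$ give

$$
\frac1T\,\mathbb E\sum_t\langle u_t,\theta_{o_t}\rangle
\ge\big(0.4995-0.1-0.1-2\sqrt{10^{-3}}\big)\alpha>0.2\,\alpha.
$$

This contradicts (12). ∎

*Proof of Theorem 3(c).* Put $T=\lfloor K/(8\sqrt b)\rfloor$, $\varrho=\sigma/L$ and $\varsigma=\sigma/(2C_1)$. Place the centers $x^{(t)}$ on a line at spacing $2\varrho$. A fixed path can visit them in order, since $h\ge2\sqrt b$. Define

$$
f(x;\xi)=\sum_{t=1}^T\varphi\big((x-x^{(t)})/\varrho\big)\langle\theta_t+\zeta_t(\xi),\,x-x^{(t)}\rangle.
$$

The vectors $\theta_t\sim\mathcal N(0,400\delta^2I/d)$ specify the instance. The noises $\zeta_t(\xi)$ are independent $\mathcal N(0,\varsigma^2I/d)$ vectors, replaced by zero if their norm exceeds $2\varsigma$. The instance is admissible whenever all $\|\theta_t\|\le40\delta$, because $b$ is large.

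Suppose the tracker uses at most $Q=c_1dTb$ expected queries. By (8) and Markov's inequality, on each admissible instance it satisfies

$$
\sum_t\|\bar v_t-\theta_t\|^2\le40T\delta^2 \tag{13}
$$

within $10Q$ queries, with probability at least $0.8$.

Stop the tracker after $10Q$ queries and couple it to the experiment with untruncated noise. Each query involves at most one vector $\zeta_t(\xi)$. The probability of an inadmissible instance or a failed coupling is thus at most $(T+10Q)e^{-\Omega(d)}$. This is at most $0.1$, since $b\le K^2$ and $d\ge C\ln K$. So (13) holds with probability at least $0.7$ in the untruncated experiment.

In that experiment, each query is a linear measurement of some $\theta_t+\zeta_t(\xi)$. Orthogonalize successive measurements of the same pair $(t,\xi)$. Each query then gives at most one new observation $\langle e,\theta_t\rangle+\mathcal N(0,\varsigma^2/d)$, with $\|e\|=1$ and independent noise. The posterior of $(\theta_1,\dots,\theta_T)$ is consequently Gaussian, with precision

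$$
\frac d{400\delta^2}I+\Pi,\qquad \Pi\succeq0,\qquad \operatorname{tr}\Pi\le\frac{10Qd}{\varsigma^2}.
$$

For small $c_1$, at least $dT/2$ eigenvalues of $\Pi$ are at most $d/(400\delta^2)$. In those directions the posterior variance is at least $200\delta^2/d$. The squared error of any estimator therefore stochastically dominates $(200\delta^2/d)\chi^2_{\lceil dT/2\rceil}$. This exceeds $50T\delta^2$ with probability at least $0.9$, contradicting (13). ∎
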